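# What Is Ground Truth Worth? Optimal Comparison Budgets for Judge-Aware Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Judge-aware ranking learns which judges to trust from the same comparisons it uses to rank models. Existing asymptotic theory fixes the panel and lets every judge's workload diverge, so it cannot measure what the absence of ground truth costs. We determine this cost in the judge-aware Bradley–Terry–Luce model with bounded log-odds. For every number of models $N$, number of judges $K$, and profile of reliabilities, we give the optimal number of comparisons up to a constant factor. One procedure attains it without labels or knowledge of the profile. The matching lower bound holds even for procedures given the profile and an equally large calibration sample with known scores. Statistically, ground truth is therefore worth at most a constant factor. Joint maximum likelihood is far from optimal: it can need order $\sqrt K$ comparisons per judge where $\log K$ suffice. Computationally, ground truth can be worth a factor of $N^{1/2-o(1)}$ under uniform sampling, assuming the bipartite planted clique conjecture. For bounded scores, extra comparisons among a few unlabeled anchor models remove this gap.

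## 1. Introduction

Leaderboards for large language models (LLMs) are built from pairwise verdicts, supplied by judge LLMs, by their many prompted variants, or by crowds. Some judges are sharp and others are close to coin flips. Xu et al. (2026) describe this by giving judge $k$ a discrimination parameter $\gamma_k$ in the Bradley–Terry–Luce (BTL) model. They fit scores and discriminations jointly, without labels, and prove asymptotic normality for a fixed panel.

In that limit every $\gamma_k$ is eventually known, and the central difficulty disappears. At a finite budget the problem is circular: a good leaderboard is needed to recognize good judges, and good judges are needed to build a good leaderboard. Ground truth breaks the circle, because judges can be examined on models whose quality is known. *How many more comparisons are needed without it?*

We answer this question for every panel. Let $\gamma_1\ge\dots\ge\gamma_K\ge0$ have mean $\bar\gamma$, and suppose that all pairs with score gap at least $\delta$ must be ordered correctly. Put

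$$
D=\frac{N\log N}{\delta^2},\qquad \ell_m=\log\Big(e+\frac{KD}{(m+D)^2}\Big).
$$

Up to constants, the optimal number of comparisons per judge, **with or without ground truth**, is

$$
n^*=\min\left\{\frac{D}{K\bar\gamma^2},\ \ \min_{1\le m\le K}\left(\frac{D}{\sum_{k\le m}\gamma_k^2}+\frac{\ell_m}{\gamma_m^2}\right)\right\},\tag{1}
$$

where $1/0=\infty$. The first option pools all judges. The second relies on the best $m$ judges, and adds a screening cost to the cost of ranking with them.

This paper makes four contributions. (1) We prove that $n^*$ is necessary and sufficient, using a procedure that also gives finite-sample confidence intervals for ranks. (2) We attain $n^*$ in near-linear time with an anchored design. (3) Under the uniform design, we identify a second threshold for every panel, attained by an efficient algorithm and matched by a low-degree lower bound up to logarithmic factors. (4) We show that joint maximum likelihood can need exponentially more comparisons per judge than $n^*$.

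Section 2 discusses earlier work, and Section 3 gives the model, the procedure and the main theorem. Section 4 treats computation, Section 5 compares estimators, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Statistical Models for Pairwise Ranking

With identical judges, optimal rates and inference for the BTL model are well developed (Chen et al., 2019; Gao et al., 2023; Han et al., 2026). Shah and Wainwright (2018) show that counting wins is optimal for rank recovery under uniform sampling. Our final step is a weighted version of their rule, and our concern is how to find the weights.

### 2.2 Judge Reliability without Labels

The likelihood of Xu et al. (2026) also appears in Jin et al. (2020) and Qian et al. (2026). Jin et al. prove convergence of alternating gradient descent from a good initialization. Yu et al. (2026) add low-rank disagreement and develop fixed-panel inference. Wu et al. (2022) choose judges adaptively, which we do not allow.

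For classification, learning reliabilities without labels goes back to Dawid and Skene (1979). Guarantees for iterative, spectral and least-squares methods include Karger et al. (2011), Li and Yu (2014), Zhang et al. (2016) and Shah et al. (2021). We know of no earlier result that determines the nonadaptive ranking budget for every reliability profile, or that matches it against procedures with ground truth.

### 2.3 Sparse Signals and Computational Limits

The logarithm $\ell_m$ resembles the rate for estimating the sum of a sparse Gaussian vector (Collier et al., 2017). For sums of vectors, Collier and Dalalyan (2019) find a square-root-of-dimension gap between subset search and thresholding. Our efficient algorithm is a thresholded power iteration (Yuan and Zhang, 2013). Its analysis is related to the profile-dependent upper bound for sparse PCA of Xu, Wang and Eldar (2025). Our computational lower bounds use the cumulant method of Schramm and Wein (2022) and a conjecture of Brennan and Bresler (2020).

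## 3. Model and Method

### 3.1 Problem Setup and Model

There are $N\ge8$ candidate models with scores $s\in\mathbb R^N$, and $K$ judges. Verdicts are independent, with

$$
\mathbb P(\text{judge }k\text{ prefers }i\text{ to }j)=\sigma\big(\gamma_k(s_i-s_j)\big),\qquad \sigma(x)=(1+e^{-x})^{-1}.
$$

The *profile* is the nonzero vector $\gamma_1\ge\dots\ge\gamma_K\ge0$. This indexing is only for analysis: procedures see the judges in an unknown order.

At *budget* $n$, each judge independently receives a Poisson$(n)$ number of pairs drawn from a distribution $\pi$. The expected total is $T=nK$, and $n<1$ is allowed. The *uniform design* takes $\pi$ uniform. Write $V(s)=N^{-1}\sum_i(s_i-\bar s)^2$ and $R(s)=\max_i s_i-\min_i s_i$.

**Assumption 3.1 (Scale and bounded log-odds).** $\tfrac12\le V(s)\le1$ and $\gamma_1\max\{R(s),3\}\le B$.

The first condition fixes the units. No lower bound is placed on any $\gamma_k$. Throughout, profiles satisfy $\gamma_1\le B/3$, and $c,C$ denote positive constants depending only on $B$.

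For $\delta\in(0,1]$, a ranking is *$\delta$-correct* if it places $i$ above $j$ whenever $s_i-s_j\ge\delta$. If all score gaps are at least $\delta$, this means exact recovery.

A *reference set* consists of $r\le N$ models whose scores $s^\circ$ satisfy $\frac13\le V(s^\circ)\le2$ and $\gamma_1R(s^\circ)\le B$. A procedure *has ground truth* if it knows the scores of a separate reference set and also receives Poisson$(n)$ uniform comparisons on that set from each judge.

### 3.2 Estimation by Guessing and Validating

Screening judges requires only a coarse version of the truth, which takes $O(N)$ bits to describe. Any weighting good enough for ranking has squared signal-to-noise ratio of order at least $D\ge N$. The data therefore suffice to try every coarse leaderboard and test the weights it produces.

Random thinning splits a Poisson sample into independent batches. For a uniform batch of budget $\nu$ on $r$ models, define the scaled net wins reported by judge $k$:

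$$
Z_k=\sqrt{\frac{r-1}{2\nu}}\sum_{t:\,k_t=k}\big(\mathbf e_{\mathrm{win}(t)}-\mathbf e_{\mathrm{lose}(t)}\big).
$$

Write $[x]=x/\|x\|$, with $[0]=0$, and let $u=K^{-1/2}\mathbf 1$. A *weighting* is a nonnegative unit vector in $\mathbb R^K$.

**Algorithm 1.** Take two batches on a reference set and one on the candidates, each of budget $\nu$.

1. *Guess.* Let $\mathcal V$ contain $[z-\bar z\mathbf 1]$ for all nonconstant $z\in\mathbb Z^r$ with $\|z\|_1\le2r$.
2. *Screen.* For $v\in\mathcal V$ and integers $j\ge0$, use the first batch to form $w^{v,j}=\big[\big((\langle Z_k,v\rangle-2^j)_+\big)_{k\le K}\big]$. Discard zero vectors.
3. *Validate.* For each comparison $t$ in the second batch, put $g_t=w^{v,j}_{k_t}\sqrt{(r-1)/(2\nu)}\,(v_{\mathrm{win}(t)}-v_{\mathrm{lose}(t)})$. With $x_j=3N+j+6$, let $\hat w$ be the weighting that maximizes
$$\Psi(v,j)=\sum_tg_t-\tfrac12\sqrt{x_j}\Big(3+\sum_tg_t^2\Big).$$
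Take $\hat w=0$ if there is none, and set $w=[\hat w+u]$.
4. *Rank.* Split the third batch into $L=\lceil8\log(100N)\rceil$ equal batches. Let $\hat b_i$ be the median of $\sum_kw_kZ_{k,i}$ over them. Rank by $\hat b$, and *certify* $i\succ j$ when $\hat b_i-\hat b_j>4$.

The algorithm does not use $\gamma$, $s^\circ$, $\delta$ or $B$. Under the uniform design, the candidates serve as their own reference set and $\nu=n/3$.

### 3.3 Finite-Sample Properties

**Theorem 3.2 (Optimal budget).** For all $N,K,\delta$ and every profile, the following hold.

1. **Sufficiency without ground truth.** Suppose $n\ge Cn^*$ under the uniform design. For every $s$ satisfying Assumption 3.1, with probability at least $0.9$, Algorithm 1 certifies $i\succ j$ whenever $s_i-s_j\ge\delta$. In particular, its ranking is $\delta$-correct.
2. **Necessity with ground truth.** Suppose $n\le cn^*$. Take any $\pi$ and any procedure, even one that knows the profile and has ground truth. There are an order of the judges and scores satisfying Assumption 3.1, with $R(s)\le3$, for which it is $\delta$-correct with probability at most $2/3$.

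The certificates remain valid when the budget is too small.

**Proposition 3.3 (Valid rank comparisons).** For every $s$, every $\gamma\ge0$ and every budget, with probability at least $0.99$ all certified relations $i\succ j$ satisfy $s_i>s_j$.

Counting the models certified above and below each model thus gives simultaneous confidence intervals for all ranks.

The search in Algorithm 1 is exponential in $r$, but $r$ need not grow with $N$. The *anchored design* draws $r$ candidates at random as anchors. It spends two thirds of the budget uniformly on anchor pairs and the rest uniformly on all pairs. It is nonadaptive and uses no labels.

**Corollary 3.4 (Near-linear time).** Budget $Cn^*$ suffices for success probability $0.9$, in time near-linear in $N+K+T$, in each of the following cases.

1. Ground truth is available and the design is uniform.
2. No ground truth is available, $R(s)\le R_0$, and the design is anchored with $r=\min\{N,\lceil CR_0^4\rceil\}$. The constant in the running time depends on $R_0$.

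Theorem 3.2(2) covers every $\pi$, so for $R_0\ge3$ the anchored design is optimal up to constants among all pair distributions.

## 4. Computational Limits under the Uniform Design

### 4.1 An Efficient Algorithm

Without labels or anchors, trust can be built gradually. The best judges and the pooled vote give a rough leaderboard, which identifies the next tier of judges, and so on. The hardest step of this process determines the threshold

$$
n^\dagger=\max_{1\le m\le K}\min\left\{\frac N{W_m},\ \frac{\sqrt N}{\gamma_m\sqrt{W_m}}\right\},\qquad W_m=K\bar\gamma^2+\sum_{k\le m}\gamma_k^2.\tag{2}
$$

For weightings $w,w'$, let $M(w,w')$ be the median of $\langle\sum_kw_kZ_k,\sum_kw'_kZ'_k\rangle$ over $\lceil C\log(NK)\rceil$ independent pairs of batches $Z,Z'$.

**Algorithm 2.** All batches have equal budget, and each round uses fresh ones.

1. Set $\hat k=\arg\max_kM(\mathbf e_k,\mathbf e_k)$ and $w=[\mathbf e_{\hat k}+u]$.
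2. Repeat $\lceil\log_2N\rceil+1$ times: compute $t_k=M(w,\mathbf e_k)$, put $y_k=t_k\mathbf 1\{t_k\ge C_*\sqrt{N+|M(w,w)|}\}$, and set $w\leftarrow[[y]+u]$. The constant $C_*$ depends only on $B$.
3. Apply step 4 of Algorithm 1 to a last batch.

**Theorem 4.1 (Efficient budget).** Under Assumption 3.1 and the uniform design, Algorithm 2 runs in polynomial time. It is $\delta$-correct with probability at least $0.9$ if

$$n\ge C\log N\,\log(NK)\,(n^*+n^\dagger).$$

### 4.2 Matching Barriers

The threshold $n^\dagger$ is a barrier for low-degree polynomials on every panel.

**Theorem 4.2 (Low-degree lower bound).** For every profile there is a distribution on orders of the judges with the following property. Let the $s_i$ be independent uniform signs, let the design be uniform, and let $n\le c\,d^{-10}n^\dagger$ with $d\ge1$. If $f$ is a polynomial of degree at most $d$ in the verdicts, with coefficients depending arbitrarily on who compared which pairs, then

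$$
\big(\mathbb E[f\cdot(s_1-s_2)]\big)^2\le C\,\frac n{n^\dagger}\,\mathbb E f^2 .
$$

These scores satisfy Assumption 3.1 with probability at least $1-2e^{-N/4}$. For logarithmic $d$, the bound matches Theorem 4.1 up to logarithmic factors.

Theorem 4.2 concerns a restricted class of algorithms. For all efficient algorithms we use the following form of the *bipartite planted clique conjecture* (Brennan and Bresler, 2020, Conjecture 2.3). Let $K$ and $N$ be polynomially related, with $m=o(\sqrt K)$ and $\kappa=o(\sqrt N)$. Consider testing a uniform binary $K\times N$ matrix against one with a randomly planted all-ones $m\times\kappa$ submatrix. The conjecture is that no randomized polynomial-time test has total error at most $1/2$ for all large $N$.

**Theorem 4.3 (Computational value of ground truth).** Assume this conjecture, and fix $\delta=1$ and $\varepsilon\in(0,1/2)$. There is a sequence of profiles with $K=N^5$ for which the following holds. Under the uniform design at budget $N^{1/2-\varepsilon}n^*$, no polynomial-time procedure without ground truth is $\delta$-correct with probability $0.9$ for all orders of the judges and all scores satisfying Assumption 3.1.

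The exponent $1/2$ is sharp, by Theorem 4.1 and Proposition 5.1 below.

## 5. Comparison with Existing Estimators

### 5.1 Oracle and Unweighted Aggregation

Let $n_{\rm or}=D/\|\gamma\|^2$ and $n_{\rm pool}=D/(K\bar\gamma^2)$, so that $n_{\rm or}\le n^*\le n_{\rm pool}$.

**Proposition 5.1 (Benchmarks).** Up to constants, the optimal budget is $n_{\rm or}$ when each judge's discrimination is known, and $n_{\rm pool}$ when judge identities are ignored. Moreover:

1. $n^*\le6n_{\rm or}$ if $K\le D$;
2. $n^\dagger\le2n_{\rm or}$ if $K\le D^2/N$;
3. $n^\dagger\le\sqrt N\,n^*$ always.

For panels with $K\le D$, such as those of Xu et al. (2026), unknown reliabilities thus cost only a constant factor, however unequal they are.

### 5.2 Joint Maximum Likelihood

Joint maximum likelihood fits a parameter to each uninformative judge. The fitted noise can overwhelm a good judge.

**Proposition 5.2 (Suboptimality of the MLE).** Fix $\gamma_1>0$ and scores $s_1>\dots>s_N$ satisfying Assumption 3.1, and let $\delta$ be the smallest gap. Let $\gamma_2=\dots=\gamma_K=0$ and $K\to\infty$, so that $n^*=O(\log K)$. Under the uniform design with $1\le n=o(\sqrt K)$, the reversed ranking has larger maximized likelihood than the true ranking with probability tending to $1/2$.

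### 5.3 Case Study: Experts in a Crowd

Suppose $m$ judges have $\gamma_k=1$, the others have $\gamma_k=0$, and $K\ge D$. Up to constants, the budgets are as follows.

| Number of experts | Known reliabilities | Optimal, with or without ground truth | Unweighted |
|---|---|---|---|
| $m\le D$ | $D/m$ | $D/m+\log(e+K/D)$ | $KD/m^2$ |
| $D\le m\le\sqrt{KD}$ | $D/m$ | $\log(e+KD/m^2)$ | $KD/m^2$ |
| $m\ge\sqrt{KD}$ | $D/m$ | $KD/m^2$ | $KD/m^2$ |

Having ground truth is very different from knowing the reliabilities: at $m\asymp\sqrt{KD}$ the two budgets differ by a factor of order $\sqrt{K/D}$. In the last row, learned weights improve on pooling by at most a constant factor.

## 6. Conclusion and Discussion

Formula (1) gives the cost of judge-aware ranking for every panel, and ground truth lowers it by at most a constant factor. Under uniform sampling, ground truth has a computational benefit. For bounded scores, unlabeled anchors provide the same benefit.

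The results assume bounded log-odds, equal expected workloads and nonadaptive sampling. The calibration sample is comparable to the evaluation sample in size and difficulty, and a much larger or easier one can be worth more. Constants are not optimized, and we report no experiments. The computational barrier for every panel is proved only for low-degree polynomials. Finally, all judges are assumed to track the same scores. Detecting a bias they share still requires outside information.

## Impact Statement

These results can help evaluators plan budgets and report only supported rank differences. They do not show that a panel's consensus reflects human preferences.

## References

- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099.
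- Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.
- Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.*
- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*
- Collier, O. and Dalalyan, A. (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electron. J. Stat.*
- Dawid, A. and Skene, A. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.*
- Gao, C., Shen, Y. and Zhang, A. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference*.
- Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
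- Jin, T., Xu, P., Gu, Q. and Farnoud, F. (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*.
- Karger, D., Oh, S. and Shah, D. (2011). Iterative learning for reliable crowdsourcing systems. *NeurIPS*.
- Li, H. and Yu, B. (2014). Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086.
- Qian, M., Sun, G., Gales, M. and Knill, K. (2026). Who can we trust? LLM-as-a-jury for comparative assessment. *ICML*.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Shah, N., Balakrishnan, S. and Wainwright, M. (2021). A permutation-based model for crowd labeling. *IEEE Trans. Inf. Theory*.
- Shah, N. and Wainwright, M. (2018). Simple, robust and optimal ranking from pairwise comparisons. *JMLR*.
- Wu, Y., Jin, T., Lou, H., Xu, P., Farnoud, F. and Gu, Q. (2022). Adaptive sampling for heterogeneous rank aggregation from noisy pairwise comparisons. *AISTATS*.
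- Xu, M., Tan, X., Wu, J. and Zhou, D. (2026). A judge-aware ranking framework for evaluating large language models without ground truth. *ICML*; arXiv:2601.21817.
- Xu, M., Wang, J. and Eldar, Y. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.
- Yu, S., Wang, Y., Chen, Y., Li, G. and Du, J.-H. (2026). Heterogeneous judge-aware ranking with sensitivity, disagreement, and confidence. *NeurIPS*; arXiv:2605.05073.
- Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *JMLR*.
- Zhang, Y., Chen, X., Zhou, D. and Jordan, M. (2016). Spectral methods meet EM. *JMLR*.

## A. Proofs of Main Results

### A.1 Preliminaries and Proof of Proposition 3.3

In upper bounds put $a_k=\sqrt\nu\,\gamma_k$, and in lower bounds put $a_k=\sqrt n\,\gamma_k$. Write

$$S_m=\sum_{k\le m}a_k^2,\qquad P=\frac1K\Big(\sum_ka_k\Big)^2=\langle u,a\rangle^2 .$$

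If $w$ is a weighting or zero, then

$$\langle[w+u],a\rangle\ge\tfrac12\big(\langle w,a\rangle+\sqrt P\big).\tag{A.1}$$

We also use the *median bound*, which follows from the Chebyshev and Hoeffding inequalities. The median of $L$ i.i.d. variables is within two standard deviations of their mean with probability at least $1-e^{-L/8}$.

**Lemma A.1 (Moments).** Consider a batch on $r$ models with scores $s$ satisfying $\frac13\le V(s)\le2$ and $\gamma_1R(s)\le B$. The $Z_k$ are independent with covariance $I-\mathbf 1\mathbf 1^\top/r$. Their means $\mu_k$ satisfy, for $s_i\ge s_j$,

$$
c\,a_k\frac{s_i-s_j}{\sqrt r}\le\mu_{k,i}-\mu_{k,j}\le C\,a_k\frac{s_i-s_j}{\sqrt r}.
$$

Also $c\,a_ka_l\le\langle\mu_k,\mu_l\rangle\le C\,a_ka_l$ for all $k,l$.

*Proof.* Each pair occurs at rate $2\nu/(r(r-1))$, which gives the covariance of the compound Poisson sum. Moreover $\mu_{k,i}=\phi_k(s_i)$, where

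$$\phi_k(x)=\sqrt{\frac{2\nu}{r-1}}\ \frac1r\sum_j\tanh\frac{\gamma_k(x-s_j)}2 .$$

On $[\min s,\max s]$, the derivative of $\phi_k$ lies between $ca_k/\sqrt r$ and $Ca_k/\sqrt r$. The last claim follows from

$$\langle x,y\rangle=\frac1r\sum_{i<j}(x_i-x_j)(y_i-y_j)\qquad\text{for }x\perp\mathbf 1.\tag{A.2}$$

∎

**Lemma A.2 (Ranking step).** Proposition 3.3 holds. If also Assumption 3.1 holds and $\langle w,a\rangle^2\ge C_1D$ for a suitable constant $C_1$, then step 4 certifies all pairs with gap at least $\delta$, with probability at least $0.99$.

*Proof.* Condition on $w$, and let $b_i$ be the mean of $\sum_kw_kZ_{k,i}$ in one of the $L$ batches. The covariance formula and the monotonicity of $\phi_k$ hold for all parameters. Hence the variance is at most one, and $b_i$ is a nondecreasing function of $s_i$. By the median bound, $\max_i|\hat b_i-b_i|\le2$ with probability at least $0.99$. On this event every certificate is true.

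Under Assumption 3.1, a gap $s_i-s_j\ge\delta$ gives $b_i-b_j\ge c\langle w,a\rangle\delta/\sqrt{NL}$. This exceeds $8$ when $C_1$ is large. ∎

### A.2 Proof of Theorem 3.2(1) and Corollary 3.4

**Lemma A.3 (Learning the weights).** Let $\nu\ge\Lambda n^*$ for a large constant $\Lambda$. For any reference set, steps 1–3 return $w$ with $\langle w,a\rangle^2\ge C_1D$, with probability at least $0.95$.

*Proof.* If the first term attains the minimum in (1), then $P\ge\Lambda D$ and (A.1) suffices. Otherwise there is an $m$ with

$$S_m\ge\Lambda D,\qquad a_m^2\ge\Lambda\ell_m\ge\Lambda.$$

In particular $S_m\ge\Lambda m$, so $S_m\ge m+D$.

*Step 1: one guess is good.* Center $s^\circ$, round its entries to the nearest integers to get $z$, and put $v=[z-\bar z\mathbf 1]$. We have $\|z-s^\circ\|\le\sqrt r/2$ and $\sqrt{r/3}\le\|s^\circ\|\le\sqrt{2r}$. Hence $\|z\|_1\le2r$, $\|z-\bar z\mathbf 1\|\asymp\sqrt r$ and $\langle v,s^\circ\rangle\ge c\sqrt r$. In particular $v\in\mathcal V$. Rounding is monotone, so (A.2) and Lemma A.1 give

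$$c_0a_k\le\langle\mu_k,v\rangle\le Ca_k$$

for a constant $c_0\le1$.

Let $\xi_k=\langle Z_k-\mu_k,v\rangle$. This is a centered compound Poisson variable of variance one. Since $R(z)\le R(s^\circ)+1\le2R(s^\circ)$, its jumps are at most $CR(s^\circ)/\sqrt\nu\le C/a_1$ in absolute value. Choose $\tau=2^j\in(c_0a_m/8,\,c_0a_m/4]$, where $j\ge0$ because $\Lambda$ is large. As $\tau\le a_1$, Bernstein's inequality gives, for $x\ge\tau$,

$$\mathbb P(\xi_k>x)\le\exp\Big(-\frac{x^2}{2+Cx/a_1}\Big)\le e^{-cx\tau}.$$

Integrating, $\mathbb E(\xi_k-\tau)_+^2\le Ce^{-c_1a_m^2}$.

*Step 2: its weights are good.* Let $y_k=(\langle Z_k,v\rangle-\tau)_+$. For $k\le m$, Chebyshev's inequality gives $y_k\ge c_0a_k/2$ except with probability $C/\Lambda$. By Markov's inequality, with probability at least $0.99$ the exceptions carry at most half of $S_m$. Then $\langle y,a\rangle\ge c_0S_m/4$.

From $y_k\le\langle\mu_k,v\rangle+(\xi_k-\tau)_+$ we get $y_k^2\le2y_k\langle\mu_k,v\rangle+(\xi_k-\tau)_+^2$. So with probability at least $0.99$,

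$$\|y\|^2\le C\langle y,a\rangle+CKe^{-c_1a_m^2}.$$

For $\Lambda\ge2/c_1$ we have $e^{c_1a_m^2}\ge\frac12c_1a_m^2e^{\ell_m}\ge c\,a_m^2KD/S_m^2$. Therefore $h=\langle w^{v,j},a\rangle$ satisfies

$$h^2\ge c\min\Big\{S_m,\frac{S_m^2e^{c_1a_m^2}}K\Big\}\ge c\min\{S_m,a_m^2D\}\ge c\max\{\Lambda D,a_m^2\}.$$

Since $3N+6\le2D$ and $j\le a_m\le a_m^2/\sqrt\Lambda$, it follows that $x_j\le Ch^2/\sqrt\Lambda$.

*Step 3: validation selects good weights.* Condition on the first batch and consider any $(v',j')$. We have $\mathbb E\sum g_t^2=\operatorname{Var}\sum g_t=1$. As in Bercu and Touati (2008), we use $e^{x-x^2/2}\le1+x+x^2/2$ for real $x$. The exponential formula for Poisson processes gives

$$\mathbb E\exp\Big(\lambda\sum g_t-\frac{\lambda^2}2\sum g_t^2\Big)\le\exp\Big(\lambda\,\mathbb E\sum g_t+\frac{\lambda^2}2\Big).$$

Take $\lambda=\sqrt{x_{j'}}$. Except with probability $e^{-x_{j'}}$,

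$$\Psi(v',j')\le\mathbb E\sum g_t\le C\langle w^{v',j'},a\rangle .$$

Since $|\mathcal V|\le2^r\binom{3r}r\le16^N$, this holds for all $(v',j')$ with probability at least $0.99$.

For the good pair, Chebyshev's and Markov's inequalities give $\sum g_t\ge c_0h-10$ and $\sum g_t^2\le100$ with probability at least $0.98$. Then $\Psi(v,j)\ge c_0h/2$ for large $\Lambda$. The maximizer therefore has $\langle\hat w,a\rangle^2\ge ch^2\ge c\Lambda D$, and (A.1) finishes the proof. ∎

Lemmas A.2 and A.3 prove Theorem 3.2(1).

With ground truth, replace $\mathcal V$ by the single guess of Step 1. The proof is unchanged, which gives Corollary 3.4(1). For the anchored design, apply Chebyshev's inequality to the first two sample moments of the centered anchor scores. With probability at least $0.99$ the anchors have variance in $[\frac13,2]$ and so form a reference set. This gives Corollary 3.4(2). In both cases $|\mathcal V|$ is bounded, and only logarithmically many $j$ give nonzero weights. ∎

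### A.3 Proof of Theorem 3.2(2)

We hide strong judges among weak ones from the same panel, leaving the profile exactly as given. Let $\bar a=\frac2K\sum_ka_k$, so that $\bar a\sum_ka_k=2P$.

**Lemma A.4 (Blocks).** For every $m\in\{0,\dots,K\}$, the judges can be partitioned into singletons and blocks as follows. The sum of $a_k^2$ over singletons is at most $S_m+2P$. Each block $b$ has a leader $k>m$ with

$$P_b:=\frac1{|b|}\Big(\sum_{l\in b}a_l\Big)^2\le4\bar aa_k,\qquad Q_b:=\sum_{l\in b}a_l^2\le2a_k^2.$$

*Proof.* Each $k>m$ with $a_k>\bar a$ leads a block containing $\lfloor a_k/\bar a\rfloor$ further judges with $a_l\le\bar a$. At most $K/2$ such judges are needed, and at least $K/2$ exist. In each block, $\sum a_l\le2a_k$, $|b|\ge a_k/\bar a$ and $\max a_l=a_k$, which gives both bounds. Each remaining judge $k>m$ has $a_k^2\le\bar aa_k$. ∎

Order the judges by applying an independent uniform cyclic shift within each block. Given the scores, the data of different blocks and singletons are independent.

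**Lemma A.5 (Information in a block).** Let $s,s'$ have range at most $3$, and put $\eta=\sum_{i<j}\pi_{ij}\{(s'_i-s'_j)-(s_i-s_j)\}^2$. Include the calibration sample in the data. The Kullback–Leibler divergence of the law under $s'$ from the law under $s$ is at most $C\eta a_k^2$ for a singleton, and at most $C\eta P_be^{CQ_b}$ for a block.

*Proof.* Let $\omega$ range over ordered (winner, loser) pairs of candidates or of reference models. Let $\rho_\omega>0$ be the sampling rate of the pair, omitting unsampled pairs. Let $d_\omega,d'_\omega$ be its score difference under the two hypotheses. The counts of judge $l$ are independent Poisson variables with means $\lambda_{l\omega}=\rho_\omega\sigma(\gamma_ld_\omega)$ or $\lambda'_{l\omega}=\rho_\omega\sigma(\gamma_ld'_\omega)$. These means lie in $[c\rho_\omega,\rho_\omega]$. Also $\eta\le36$ and

$$\sum_\omega\rho_\omega d_\omega^2\le Cn,\qquad\sum_\omega\rho_\omega(d'_\omega-d_\omega)^2=2n\eta.$$

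For a singleton $k$, the divergence is at most $\sum_\omega(\lambda'_{k\omega}-\lambda_{k\omega})^2/\lambda_{k\omega}\le C\eta a_k^2$.

For a block, let $p,p'$ be the mass functions of its counts, averaged over shifts. Let $\bar\lambda_\omega$ be the geometric mean of $\lambda_{l\omega}$ over $l\in b$. Let $q$ be the product Poisson law with means $\bar\lambda_\omega$ at every position. Put

$$\beta_l=a_l+\frac1{|b|}\sum_{l'\in b}a_{l'},\qquad\psi_{l\omega}=\log(\lambda_{l\omega}/\bar\lambda_\omega).$$

Then $\sum_l\psi_{l\omega}=0$ and $\|\beta\|^2\le4Q_b$. Since $\log\sigma$ is 1-Lipschitz, $|\psi_{l\omega}|\le\min\{B,|d_\omega|\beta_l/\sqrt n\}$. The arithmetic–geometric mean inequality over shifts gives, pointwise,

$$p\ge q\exp\Big(-\sum_{l,\omega}\bar\lambda_\omega\big(e^{\psi_{l\omega}}-1-\psi_{l\omega}\big)\Big)\ge q\,e^{-CQ_b}.$$

Hence

$$\mathrm{KL}(p'\|p)\le\sum\frac{(p'-p)^2}p\le e^{CQ_b}\sum\frac{(p'-p)^2}q.\tag{A.3}$$

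Define $y_{l\omega}=(\lambda_{l\omega}-\bar\lambda_\omega)/\bar\lambda_\omega^{1/2}$ and $\Delta_{l\omega}=(\lambda'_{l\omega}-\lambda_{l\omega})/\bar\lambda_\omega^{1/2}$. Their rows satisfy $\|y_l\|\le C\beta_l$ and $\|\Delta_l\|\le C\sqrt\eta\,\beta_l$.

Poisson mass functions $p_0,p_1,p_2$ with means $\lambda_0,\lambda_1,\lambda_2$ satisfy $\sum p_1p_2/p_0=\exp\{(\lambda_1-\lambda_0)(\lambda_2-\lambda_0)/\lambda_0\}$. Expanding the square, with $t$ a uniform shift, we obtain

$$\sum\frac{(p'-p)^2}q=\mathbb E_t\big[F_t(1,1)-F_t(1,0)-F_t(0,1)+F_t(0,0)\big],$$

where

$$F_t(x,x')=\exp\sum_l\langle y_l+x\Delta_l,\ y_{l+t}+x'\Delta_{l+t}\rangle .$$

The bracket is the integral of $\partial_x\partial_{x'}F_t$ over $[0,1]^2$. With $H_t=\sum_l\beta_l\beta_{l+t}\le4Q_b$,

$$|\partial_x\partial_{x'}F_t|\le C\eta(H_t+H_t^2)e^{CH_t}\le C\eta H_te^{CQ_b}.$$

Finally, $\mathbb E_tH_t=(\sum_l\beta_l)^2/|b|=4P_b$. Substituting in (A.3) proves the lemma. ∎

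*Bounding the total information.* Let $n\le\varepsilon n^*$ for a small constant $\varepsilon$. By (1), $P\le\varepsilon D$, and every $k$ satisfies $S_k\le2\varepsilon D$ or $a_k^2\le2\varepsilon\ell_k$. Take the largest $m\ge0$ with $S_m\le2\varepsilon D$. By Lemmas A.4 and A.5, the total divergence is at most $C\eta J$, where

$$J=S_m+P+\bar a\sum_{k>m}a_ke^{C_2a_k^2}.$$

Indices with $a_k\le1$ contribute at most $2e^{C_2}P$ to the last term. If $k>m$ and $a_k>1$, then $\ell_k>1/(2\varepsilon)\ge2$. This forces $KD/(k+D)^2>e$, so $k\le\sqrt{KD}$ and $e^{\ell_k}\le2KD/k^2$. For small $\varepsilon$,

$$a_ke^{C_2a_k^2}\le e^{(C_2+1)a_k^2}\le e^{\ell_k/4}\le(2KD/k^2)^{1/4}.$$

These terms sum to at most $3\sqrt{KD}$. Since $\bar a\le2\sqrt{\varepsilon D/K}$, we conclude that $J\le C\sqrt\varepsilon D$.

*The hypotheses.* Let $N'=\lfloor N/2\rfloor$. For $j\le N'$, give models $2j-1$ and $2j$ the scores $(-1)^j\zeta+\delta/2$ and $(-1)^j\zeta-\delta/2$. Give a leftover model score $0$. By continuity, some $\zeta\in(0,1]$ makes $V(s)=1/2$, and then $R(s)\le3$.

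Let $s^{(j)}$ swap the scores within pair $j$. A ranking is $\delta$-correct for at most one of $s^{(1)},\dots,s^{(N')}$. Each compared pair meets at most two of the $N'$ pairs. So the values $\eta_j$ for $(s,s^{(j)})$ satisfy $\sum_j\eta_j\le8\delta^2$.

The average divergence from the law under $s$ is thus at most $CJ\delta^2/N\le C\sqrt\varepsilon\log N$. By Fano's inequality, the success probability averaged over $j$ and the shifts is at most

$$\frac{C\sqrt\varepsilon\log N+\log2}{\log N'}\le\frac23$$

for small $\varepsilon$, because $N'\ge4$. Some $j$ and some order of the judges do no better than this average. The prior does not depend on $\pi$, so randomly chosen designs are also covered. ∎

### A.4 Proof of Theorem 4.1

Each batch has budget $\nu=\Lambda n_1$, where $n_1=\max\{n^*,n^\dagger\}$ and $\Lambda$ is at least a large constant. Tildes denote quantities at budget $n_1$, so $a_k^2=\Lambda\tilde a_k^2$. Definitions (2) and (1) give

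$$\max\{1,\tilde a_m^2\}(\tilde P+\tilde S_m)\ge N\ \text{ for all }m,\qquad\tilde P+\sum_{\tilde a_k\ge1}\tilde a_k^2\ge D.\tag{A.4}$$

Let $h=\langle w,a\rangle$ and $h'=\langle w',a\rangle$. By Lemma A.1, the inner product defining $M(w,w')$ has mean of order $hh'$ and variance at most $N+C(h^2+h'^2)$. Apply the median bound in each round, conditionally on earlier rounds. With probability at least $0.99$, every computed median satisfies

$$c_0hh'-C_0(\sqrt N+h+h')\le M(w,w')\le C_0hh'+C_0(\sqrt N+h+h').\tag{A.5}$$

We work on this event.

*Initialization.* Taking $m=1$ in (A.4) gives $\tilde P+\tilde a_1^2\ge\sqrt N$. So $P$ or $a_1^2$ is at least $\Lambda\sqrt N/2$. In the second case (A.5) gives $a_{\hat k}\ge ca_1$. By (A.1), the initial weighting has $h^2\ge c\Lambda\sqrt N$.

*One round.* Suppose $h^2\ge C_3\sqrt N$ for a large constant $C_3\ge2$, and put $E=C_0(\sqrt N+h)$. Then (A.5) gives $M(w,w)\asymp h^2$ and

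$$\tfrac12c_0ha_k-E\le t_k\le2C_0ha_k+E.$$

Choose $C_*$ so that the threshold lies between $2E$ and $CE$. Every retained judge then has $t_k\asymp ha_k$. With $\tau=\max\{1,N/h^2\}$, every judge with $a_k^2\ge C\tau$ is retained. For large $\Lambda$, this includes all judges with $\tilde a_k^2\ge\tau/2$. By (A.1),

$$h_{\rm new}^2\ge c\Lambda\Big(\tilde P+\sum_{\tilde a_k^2\ge\tau/2}\tilde a_k^2\Big).\tag{A.6}$$

Let $m$ be the first index with $\tilde a_m^2<\tau/2$. By (A.4) and $\tau^2\le N$, the bracket is at least $N/\tau-\tau/2\ge N/(2\tau)$. If there is no such index, the bracket is at least $D\ge N$. For large $\Lambda$, it follows that $h_{\rm new}^2\ge C_3\min\{h^2,N\}$.

*Conclusion.* After $\lceil\log_2N\rceil$ rounds, $h^2\ge N$. In the last round $\tau=1$, so (A.4) and (A.6) give $h_{\rm new}^2\ge c\Lambda D\ge C_1D$. Lemma A.2 applies. The number of batches is $O(\log N\log(NK))$. ∎

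### A.5 Proof of Theorem 4.2

Let $m$ attain the maximum in (2), and order the judges by the random shifts of Lemma A.4. Put $\varepsilon=n/n^\dagger\le1$, $A=P+S_m$ and $\tau=\max\{1,a_m^2\}$. Then

$$A\tau/N\le\varepsilon,\qquad a_m^2\le A.\tag{A.7}$$

By symmetry, it suffices to bound $\mathbb E[fs_1]$.

*Step 1: one-model observations.* Let $\theta_k$ be the hyperbolic tangent of the discrimination of the judge in position $k$. Code verdicts as signs. A verdict on $(i,j)$ then has mean $\theta_k(s_i-s_j)/2$. It can be generated by choosing an endpoint uniformly, drawing a sign with mean $\theta_k$ times that endpoint's score, and negating it if the endpoint is $j$.

Condition on the pairs, positions and endpoints. Comparison $t$ becomes an edge $(i_t,k_t)$ carrying a sign $Y_t$ with conditional mean $X_t=\theta_{k_t}s_{i_t}$. Edge multiplicities are independent Poisson$(n/N)$ variables. We can write $f=\sum_{|\alpha|\le d}f_\alpha Y^\alpha$, where $\alpha$ ranges over sets of edges.

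*Step 2: cumulants.* We follow Schramm and Wein (2022). Given $X$, the variables $Y_t-X_t$ are independent and centered, with variances at least $\varrho=1-\tanh^2B$. Expanding $f$ in their products and applying Jensen's inequality gives

$$\mathbb Ef^2\ge\sum_\beta\varrho^{|\beta|}g_\beta^2,\qquad g_\beta=\sum_{\alpha\supseteq\beta}f_\alpha\,\mathbb EX^{\alpha\setminus\beta}.$$

Let $\kappa_\beta$ be the joint cumulant of $s_1$ and $(X_t)_{t\in\beta}$. The moment–cumulant formula gives $\mathbb E[fs_1]=\sum_\beta\kappa_\beta g_\beta$, and $\kappa_\emptyset=0$. Apply Cauchy–Schwarz over $\beta$ and then over the design. The factorial moment formula for Poisson processes yields

$$\big(\mathbb E[fs_1]\big)^2\le\mathbb Ef^2\sum_{j=1}^d\frac{\varrho^{-j}}{j!}\Big(\frac nN\Big)^j\sum_{i_1,\dots,i_j}\ \sum_{k_1,\dots,k_j}\kappa(s_1,\theta_{k_1}s_{i_1},\dots,\theta_{k_j}s_{i_j})^2.\tag{A.8}$$

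*Step 3: nonzero terms.* Associate with each term a bipartite multigraph with $j$ labeled edges. One side contains model $1$ and the $p$ other models that occur. The other side has $q$ vertices: one for each block that occurs, and a separate leaf for each edge to a singleton. There are at most $(j+1)^{2j}$ such shapes.

If the graph is disconnected, the variables split into independent families and the cumulant vanishes. By the symmetry $s_i\mapsto-s_i$, it also vanishes unless model $1$ has odd degree and all other models have even degree. Nonzero terms therefore satisfy

$$j\ge p+q,\qquad j\ge2p+1.\tag{A.9}$$

*Step 4: summation.* Expand the cumulant over the at most $(j+1)^j$ partitions $\Pi$ of $\{0,\dots,j\}$, where $0$ indexes $s_1$. The coefficients are at most $j!$ in absolute value. Since $\theta\ge0$,

$$\kappa^2\le(j!)^2(j+1)^j\sum_\Pi\prod_{G\in\Pi}\Big(\mathbb E\prod_{t\in G\setminus\{0\}}\theta_{k_t}\Big)^2 .$$

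Fix a shape and $\Pi$. The expectations factor over blocks. Consider $h\ge1$ edges that lie in one part $G$ and one block $b$. With $t,t'$ independent uniform shifts, and using $\tanh x\le x$,

$$n^h\sum_{k_1,\dots,k_h\in b}\big(\mathbb E\,\theta_{k_1}\cdots\theta_{k_h}\big)^2\le\mathbb E_{t,t'}\Big(\sum_{l\in b}a_{l+t}a_{l+t'}\Big)^h\le P_bQ_b^{h-1}.$$

Because $P_b\le Q_b$, the same bound holds when $\Pi$ splits the $h$ edges of a block among several parts.

By Lemma A.4, $\sum_bP_b\le8P$ and $Q_b\le2a_m^2$. A block vertex of degree $h$ therefore contributes at most $8A(2a_m^2)^{h-1}$, and a singleton leaf contributes at most $2A$. The models can be chosen in at most $N^p$ ways. Including the factor $(n/N)^j$, the total for this shape and $\Pi$ is at most

$$C^jN^{p-j}A^q(a_m^2)^{j-q}\le C^j(A/N)^{j-p}\tau^p\le C^j\varepsilon^{j-p}\le C^j\varepsilon^{(j+1)/2},$$

by (A.7) and (A.9). The sum in (A.8) is thus at most

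$$\sum_{j=1}^dC^j(j+1)^{5j}\varepsilon^{(j+1)/2}\le C\varepsilon\sum_{j\ge1}(j+1)^5\big(Cd^5\sqrt\varepsilon\big)^{j-1}\le C\varepsilon$$

when $\varepsilon\le cd^{-10}$. ∎

### A.6 Proof of Theorem 4.3

Take $K=N^5$, $m=N^2$, $\kappa=\lfloor N^{(1-\varepsilon)/2}\rfloor$, $J=\lceil\log N\rceil$ and $\theta=1/(2J)$. Rows of the input matrix represent judges, and columns represent models.

We turn each entry into $J$ signs by cloning, in the manner of Brennan et al. (2019). Let $U$ be the uniform law on $\{\pm1\}^J$, and let $Q$ be the product law with mean $\theta$. Since $(1+\theta)^J\le2$, the measure $2U-Q$ is a probability law. Replace each one in the matrix by a draw from $Q$, and each zero by a draw from $2U-Q$. Planted entries now have law $Q$, and all other entries have law $U$.

Sample a uniform design of budget $n\le N$. Generate verdicts by the endpoint rule of Section A.5, using a fresh sign from the corresponding entry each time. Some entry runs out of signs with probability at most $KN/J!=o(1)$.

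Let $I$ be the set of planted columns, and put $s=\zeta\mathbf 1_I$ with $\zeta>0$ chosen so that $V(s)=1$. Define $\gamma_1$ by $\tanh(\gamma_1\zeta/2)=\theta/2$. Up to $o(1)$ in total variation, the simulated data follow the judge-aware model with discrimination $\gamma_1$ on planted rows and $0$ elsewhere. Assumption 3.1 holds for large $N$.

Since $\gamma_1^2\asymp\kappa/(N\log^2N)$, formula (1) gives

$$n^*\le(D/m+\ell_m)/\gamma_1^2\le CN\log^3N/\kappa .$$

Thus $n=N^{1/2-\varepsilon}n^*$ is at most $N$ for large $N$.

Run the ranking procedure on the simulated data. Report a planted submatrix if at least $m$ rows of the input are all ones on the top $\kappa$ models. A $\delta$-correct ranking puts $I$ on top, so the planted case is detected with probability at least $0.9-o(1)$. A uniform matrix contains such a submatrix with probability at most $N^\kappa K^m2^{-\kappa m}=o(1)$. This contradicts the conjecture. ∎

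### A.7 Proof of Proposition 5.1

Lemma A.2 with $w=[\gamma]$ or $w=u$ gives the two upper bounds. For the lower bounds, use the hypotheses of Section A.3. With known reliabilities, treat every judge as a singleton, so the divergence is at most $C\eta S_K$. If identities are ignored, the counts are Poisson with means $\sum_k\lambda_{k\omega}$, and the divergence is at most

$$\sum_\omega\frac{\big(\sum_k(\lambda'_{k\omega}-\lambda_{k\omega})\big)^2}{\sum_k\lambda_{k\omega}}\le C\eta P.$$

Fano's inequality then requires $S_K\ge cD$ and $P\ge cD$, respectively.

For claims 1 and 2, take $n=2n_{\rm or}$, so that $S_K=2D$. If $K\le D$, let $m$ count the judges with $a_k\ge1$. Then $S_m\ge D$ and $\ell_m\le2$, so $n^*\le3n$.

The threshold $n^\dagger$ is the least budget at which $\max\{1,a_m^2\}(P+S_m)\ge N$ for all $m$. For each $m$, either $S_m\ge D\ge N$, or $a_m\sum_ka_k\ge\sum_{k>m}a_k^2\ge D$. In the second case $a_m^2P\ge D^2/K$, which proves claim 2.

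For claim 3, take $n=\sqrt Nn^*$. Either $P\ge N$, which suffices, or some $m_0$ has $S_{m_0}\ge N$ and $a_{m_0}^2\ge\sqrt N$. Then $a_m^2S_m\ge N$ for $m\le m_0$, and $S_m\ge N$ for $m>m_0$. ∎

### A.8 Proof of Proposition 5.2

Let judge $k$ make $T_k$ comparisons, with unscaled net-win vector $X_k$. For a trial score vector $x$, let $f_k(x)$ be the supremum of that judge's log-likelihood over positive discriminations, plus $T_k\log2$. Then $0\le f_k\le T_k\log2$. The function $f_k$ is invariant under shifts and positive rescalings of $x$, so normalizations play no role.

The inequalities $z/2-z^2/8\le\log(2\sigma(z))\le z/2$ show that $f_k(x)=0$ if $\langle X_k,x\rangle\le0$. Otherwise they give

$$f_k(x)\ge\frac{\langle X_k,x\rangle^2}{2T_kR(x)^2}.$$

Let $\mathcal C=\{x:x_1>\dots>x_N\}$ and

$$\Delta=\sup_{\mathcal C}\sum_{k\ge2}f_k-\sup_{-\mathcal C}\sum_{k\ge2}f_k.$$

Call a judge's record *aligned* if $T_k\ge1$ and $X_{k,1}+\dots+X_{k,j}\ge\sqrt{T_k}$ for all $j<N$. By summation by parts, an aligned record has $f_k\ge1/2$ on $\mathcal C$ and $f_k=0$ on $-\mathcal C$.

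For $k\ge2$, the probability of alignment is positive and continuous in $n$. By the central limit theorem it has a positive limit as $n\to\infty$. It is therefore at least some $p_N>0$ for all $n\ge1$.

Let $K'$ count the judges $k\ge2$ whose record is aligned, or becomes aligned when all its verdicts are reversed. With probability tending to one, $K'\ge p_NK$. Condition on these records up to reversal, and on all other records. The $K'$ orientations are independent fair signs, and switching one to aligned increases $\Delta$ by at least $1$.

The orientations that place $\Delta$ in a given half-open unit interval thus form an antichain. By Sperner's theorem, they have probability $O(1/\sqrt{K'})$. Since $\mathbb ET_1=n=o(\sqrt K)$, we obtain $\mathbb P(|\Delta|\le T_1)\to0$.

The law of $\Delta$ is symmetric and independent of $T_1$, and judge $1$ changes the difference of suprema by at most $T_1$. Hence the reversed ranking has the larger maximized likelihood with probability tending to $1/2$. ∎
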